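# Safety of ε-Greedy Coupled Control Is Decided by a Parity Game

Claude

*Autonomous unpublished manuscript*

**Abstract**—In safety-focused coupled control, an emergency controller protects a finite Markov system against the worst behavior of a regular controller, and both explore with probability $\epsilon$ while they learn. The existing safety guarantee applies only after exploration is switched off. This paper determines how safe the system can be while exploration is on. The best achievable violation rate has order $\epsilon^r$ for an integer $r$. We show that $r\ge k$ exactly when the protecting player wins from some state of an explicit deterministic parity game with priorities $0,\dots,2k-2$. Winning strategies yield one stationary emergency policy that attains the optimal order. Conversely, every parity game with these priorities reduces to the question of whether $r\ge k$. For unknown models, we give an algorithm that attains the optimal order, with an additive learning cost independent of $\epsilon$. An example shows that the established fault-counting measures of resilience can miss $r$ by an arbitrary amount in either direction.

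**Index Terms**—Safe control, reinforcement learning, exploration, rare transitions, parity games

## I. Introduction

A learning controller must sometimes try actions that it would not otherwise choose, and in a safety-critical system these trials cause failures. Lin, Moothedath, and Borkar [1] recently proposed Safety-focused Coupled Control (SCC), in which a regular controller performs a task and an emergency controller keeps the state in a safe set. Safety is measured by the max–min Perron eigenvalue of the transition kernel restricted to that set. In their algorithm, Q-SCC, each controller replaces its intended action by a random one with a fixed probability $\epsilon$. When perfect protection is possible, the limiting emergency policy provides it, but only with exploration turned off [1, Remark IV.6].

This leaves a basic question: *how safe can the two controllers be while they are exploring?* The cliff-walking example [2] shows that a policy should keep its distance from danger when it explores. The emergency Q-function of [1] cannot express this, because it ranks all perfectly safe policies equally. Under exploration, their violation rates can differ by many powers of $\epsilon$.

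A natural approach is to treat each exploratory action as a fault and maximize the number of faults tolerated, either in total [3], [4] or per burst [5]. These counts bound the order of the violation rate, but neither determines it. Faults accumulate over a long run, and an exploratory action can also help, for instance by interrupting a harmful regular policy. Harmful and helpful accidents then compete on many timescales.

In this paper, we show that a parity condition describes this competition exactly.

**Contributions:** We obtain three results.

- *Exact characterization.* We construct parity games $\mathcal G_1,\mathcal G_2,\dots$ from the support of the kernel. The optimal violation rate is $\Theta(\epsilon^r)$, where $\mathcal G_r$ is the last of these games that the protecting player wins from some state. Each game also gives matching finite-horizon guarantees, state by state.
- *Converse.* Every parity game with priorities $0,\dots,2k-2$ is encoded by the question "is $r\ge k$?" in a model with two actions per controller. Each further power of $\epsilon$ therefore corresponds to exactly two more priorities.
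- *Learning.* We give an algorithm, P-SCC, for unknown models. Outside an event of small probability, it incurs $O(1+n\epsilon^r)$ expected violations in $n$ steps. No algorithm achieves a better order.

## II. Background and Related Work

### A. Background: Parity Games and Discounted Games

In a parity game, two players, Even and Odd, move a token along a finite directed graph. Each vertex belongs to one of them, and the vertices or edges carry integer priorities. Even wins a play if the largest priority seen infinitely often is even.

Parity games are positionally determined [6]: the vertices split into two winning regions, and each player has one memoryless strategy that wins from all of its region. A memoryless strategy wins exactly when the largest priority on every cycle reachable under it has that player's parity.

We also use the standard theory of finite discounted games with perfect information [7]. The Bellman equation has a unique solution. Actions attaining its optima form stationary deterministic policies that are optimal against all randomized, history-dependent opponents.

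### B. Related Work

Optimal exit rates and max–min Perron eigenvalues for a fixed kernel are studied in [8], [9]. Castellano et al. [10] learn the almost surely safe actions with finitely many expected violations, which corresponds to our first game $\mathcal G_1$.

The closest earlier work concerns resilience. Dallal, Neider, and Tabuada [3] maximize the total number of disturbances that a safety controller survives. Neider, Weinert, and Zimmermann [4] extend this to parity specifications and raise the issue of helpful disturbances. There the parity condition is part of the input, whereas here it arises from a plain safety requirement. Huang, Peled, Schewe, and Wang [5] maximize the size of the fault bursts from which a system can recover repeatedly. They propose this as an abstraction of minimizing the probability of failure, whose exact order we find.

For an uncontrolled chain with rare transitions, orders of magnitude follow from the forest formulas of Freidlin and Wentzell [11]. The term *resistance* is from Young [12], and Solan [13] used these formulas to compare perturbed games. They already imply that $r$ is an integer determined by the support of the kernel. However, they express it as a max–min, over exponentially many policies, of differences of forest weights. The description by a parity game and its converse are, to our knowledge, new.

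Several ingredients of our proofs are borrowed. Replacing a chance move by a claim and a challenge follows Chatterjee, Jurdziński, and Henzinger [14]. Our new step is to shift the claimed priority by the resistance of each transition. We also use progress measures [15] and Blackwell's rationality argument [16]. The converse adapts the encoding of priorities by small stopping probabilities [17], [18], and the learning algorithm uses the optimism of R-max [19].

Parity games are solvable in quasipolynomial time [20]. Recent preprints report a quasipolynomial algorithm for turn-based stochastic games [21], a polynomial algorithm for deterministic discounted games and hence parity games [22], and polynomial-time approximation of concurrent games [23]. A stochastic-game solver run at an exponentially small $\epsilon$ can produce the number $r$. Our results identify the combinatorial problem behind this number, down to its exact range of priorities. They do not depend on these preprints, and any parity solver can be used with them.

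## III. Problem Formulation

Let $\mathcal X_0$ be a set of $N$ safe states, and merge the unsafe states into one state $\partial$. The regular and emergency action sets $\mathcal U$ and $\mathcal V$ are finite. The kernel is $p(j|i,u,v)$, and $p_{\min}>0$ is a lower bound on its positive entries. Let $H$ be the hitting time of $\partial$.

At each step, the emergency controller issues a *command* $v$. The regular controller sees it and issues a command $u$. This is the order of play in the max–min operator of [1]. Each command is then independently replaced, with probability $\epsilon$, by a uniformly random action, and the resulting actions are *executed*. For $x=(i,u,v)$, the transition law is

$$
p_\epsilon(j|x)=\sum_{u',v'}\Big((1-\epsilon)\mathbb 1_{\{u'=u\}}+\frac{\epsilon}{|\mathcal U|}\Big)\Big((1-\epsilon)\mathbb 1_{\{v'=v\}}+\frac{\epsilon}{|\mathcal V|}\Big)p(j|i,u',v').
$$

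The *resistance* of a transition is the number of altered commands that it needs:

$$
\rho(x,j)=\min\{\mathbb 1_{\{u'\ne u\}}+\mathbb 1_{\{v'\ne v\}}:\ p(j|i,u',v')>0\}.
$$

We set $\min\emptyset=\infty$ and $\epsilon^\infty=0$. With $K=2|\mathcal U||\mathcal V|/p_{\min}$,

$$
K^{-1}\epsilon^{\rho(x,j)}\le p_\epsilon(j|x)\le K\epsilon^{\rho(x,j)}. \tag{1}
$$

A *policy* may be randomized and may depend on $\epsilon$ and on the whole past, including executed actions. A *selector* is a map $\psi:\mathcal X_0\to\mathcal V$ or $\phi:\mathcal X_0\times\mathcal V\to\mathcal U$. Let $\Lambda_{\phi,\psi}(\epsilon)$ be the spectral radius of the kernel on $\mathcal X_0$ under a pair of selectors. The optimal violation rate is

$$
\gamma(\epsilon)=1-\max_\psi\min_\phi\Lambda_{\phi,\psi}(\epsilon).
$$

Thus $\log(1-\gamma(\epsilon))$ is the safety exponent of [1] for the system as it runs during training. We seek the order of $\gamma(\epsilon)$ as $\epsilon\to0$, and a selector that attains it. We do not optimize the task cost. Our safety guarantees hold for every regular policy, including one that is learning.

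**Assumption III.1.** From every safe state, some sequence of actions reaches $\partial$ with positive probability.

If this fails, a nonempty set of safe states is closed under all actions, and $\gamma(\epsilon)=0$.

We do not require the kernel without exploration to be irreducible under every policy, as the analysis in [1] does. Under that condition, the emergency controller cannot keep the system away from a hazardous state, so $\gamma(\epsilon)=\Omega(\epsilon)$. Higher orders need a reducible kernel, a case that already occurs in the CarGoal experiment of [1].

## IV. Proposed Solution: Parity Games for Safety Under Exploration

We replace chance by a dispute between Even, who represents the emergency controller, and Odd.

**Definition IV.1.** For $k\ge1$, a round of the game $\mathcal G_k$ from a safe state $i$ has three steps.

1. Even chooses $v$, and Odd chooses $u$. Let $x=(i,u,v)$.
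2. Even chooses a *level* $m\in\{0,\dots,k-1\}$. If $m\ge1$, she also names a *recovery state* $j^*\in\mathcal X_0$ with $m+\rho(x,j^*)\le k-1$.
3. Odd makes one of the following moves:
   - to any $j\in\mathcal X_0\cup\{\partial\}$ with $m+\rho(x,j)\le k-1$, with priority $2(m+\rho(x,j))$;
   - if $m\ge1$, to $j^*$, with priority $2(m+\rho(x,j^*))-1$.

Even wins if $\partial$ is never reached and the largest priority seen infinitely often is even. Let $W_k\subseteq\mathcal X_0$ be her winning region, and set $W_0=\mathcal X_0$. Let $\psi_k$ be any selector that agrees on $W_k$ with a memoryless strategy winning from all of $W_k$. The selector $\psi_0$ is arbitrary.

Odd always has a move, because some successor has resistance zero. Giving $\partial$ a loop of priority 1 makes $\mathcal G_k$ an ordinary parity game. If $M$ pairs $(x,j)$ have finite resistance, it has $O(kM)$ vertices and edges, since the first option in step 3 depends only on $(x,m)$. The game $\mathcal G_1$ is the usual safety game without exploration.

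To interpret the rules, imagine a risk function that equals 1 at $\partial$ and may drift upward by $O(\epsilon^k)$ per step. At level $m$, each transition may contribute $O(\epsilon^{k-m})$ to this drift. For $m\ge1$, the recovery transition must cancel the excess. Priority $2\ell$ records that the risk rises by at most order $\epsilon^{k-\ell}$, and priority $2\ell-1$ records that it falls by that order. The parity condition says that these claims are consistent around cycles.

### A. P-SCC: Learning the Emergency Controller

The games depend only on which transitions are possible, so the learner never needs to estimate a probability as small as $\epsilon^r$. It observes states and executed actions, and chooses the initial state of each episode. As in [1], an episode ends at a violation.

> **Algorithm 1: P-SCC**
>
> **Input:** $\mathcal X_0$, $\mathcal U$, $\mathcal V$, $p_{\min}$, and $\eta\in(0,1)$.
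>
> Set $s=\lceil p_{\min}^{-1}\log(N(N+1)|\mathcal U||\mathcal V|/\eta)\rceil$. Call a triple $(i,u,v)$ *known* once it has been executed $s$ times. In each episode:
>
> 1. Build an optimistic model. Known triples lead to their observed successors. All other triples lead to a new absorbing safe state.
> 2. Find the largest $k\le N$ for which the region $\widehat W_k$ of this model meets $\mathcal X_0$, and a corresponding selector $\widehat\psi_k$.
> 3. Start in $\widehat W_k\cap\mathcal X_0$ and command $\widehat\psi_k$ until a violation occurs. Record all executed triples and their successors.

### B. Analysis of the Violation Rate

We state the main results and sketch the argument here. Full proofs are given in the Appendix. The first theorem does not need Assumption III.1.

**Theorem IV.2.** Let $k\ge1$ and $C_N=6N^2(4N^2K)^{2N}$.

(a) If $i\in W_k$, then under $\psi_k$, for every regular policy, every $\epsilon\in(0,1)$, and every $n$,
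$$
\mathbb P_i(H\le n)\le C_N(\epsilon+n\epsilon^k).
$$

(b) There are a regular selector $\phi_k$ and constants $c>0$ and $D\ge1$ with the following property. For all small $\epsilon$, every $i\notin W_k$, and every emergency policy,
$$
\mathbb P_i(H\le D\epsilon^{1-k})\ge c.
$$

Thus, from $W_k$, the system survives any horizon $o(\epsilon^{-k})$ with probability tending to one. From any other state, it can be made to fail with constant probability within $O(\epsilon^{1-k})$ steps.

**Theorem IV.3.** Under Assumption III.1, $W_0\supseteq W_1\supseteq\cdots$ and $W_{N+1}=\emptyset$. Let $k(i)=\max\{k:i\in W_k\}$ and $r=\max_i k(i)$. Then
$$
\gamma(\epsilon)=\Theta(\epsilon^r).
$$
The selector $\psi^\circ(i)=\psi_{k(i)}(i)$ attains this order. Moreover, under $\psi^\circ$, for every regular policy and all $i$, $n$, and $\epsilon$,
$$
\mathbb P_i(H\le n)\le NC_N\big(\epsilon+n\epsilon^{k(i)}\big). \tag{2}
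$$

**Remark IV.4.** If a perfectly safe emergency policy exists, then $W_1=\mathcal X_0$. Letting $\epsilon\to0$ in (2) shows that $\psi^\circ$ is itself perfectly safe without exploration. It therefore resolves the ties left by the criterion of [1]. The constants above are at least exponential in $N$. The theorems identify the power of $\epsilon$, but not the leading coefficient.

**Proof Sketch:** A winning strategy gives integer ranks that count odd priorities. Weighting these ranks by powers of $\epsilon$ produces a risk function whose rises and falls have the claimed orders. Its drift can still have the wrong sign, because the game ignores constant factors. We correct this by multiplying each recovery rate by $4N^2$. The forest formula shows that this changes discounted failure probabilities by only a bounded factor, which gives part (a) of Theorem IV.2.

For part (b), the optimal discounted failure probability is a rational function of $\epsilon$. At each state where it tends to zero, Even names the transition with the most negative contribution to its drift. The increments of a function sum to zero around a cycle, so no cycle has an odd largest priority.

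### C. Necessity of the Parity Condition

The next theorem shows that the full generality of parity games is needed. We take two outgoing edges at each vertex, which can be arranged in linear time by inserting vertices of priority 0.

**Theorem IV.5.** Let $k\ge2$. Given a parity game with vertex set $Y$, vertex priorities in $\{0,\dots,2k-2\}$, and initial vertex $y_0$, one can construct in $O(k^2|Y|)$ time a model such that
$$
r\ge k\quad\Longleftrightarrow\quad\text{Even wins from }y_0.
$$
The model has $\mathcal U=\mathcal V=\{0,1\}$ and transition probabilities in $\{0,\tfrac12,1\}$. It satisfies Assumption III.1 and has a perfectly safe selector at $\epsilon=0$. For $\epsilon>0$, its safe kernel is irreducible and aperiodic under all selectors.

For fixed $k\ge2$ and two actions per controller, deciding whether $r\ge k$ is therefore equivalent to solving parity games with priorities $0,\dots,2k-2$, through constructions of linear size in both directions.

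### D. Violations During Learning

Let $Z_n$ be the number of violations in the first $n$ steps, counted across episodes.

**Theorem IV.6.** Suppose Assumption III.1 holds.

(a) Run P-SCC with $\epsilon\le1/(4C_{N+1})$ against any regular policy. There is an event $E$ of probability at least $1-\eta$ such that, for all $n$,
$$
\mathbb E[Z_n\mathbb 1_E]\le 2sN|\mathcal U||\mathcal V|+2+8C_{N+1}\,n\epsilon^r.
$$

(b) There are a regular selector and constants $c,D>0$ such that, for all small $\epsilon$, every emergency policy and every restart rule satisfy
$$
\mathbb E[Z_n]\ge c\lfloor n\epsilon^r/D\rfloor.
$$
This holds even when the model is known.

## V. Worked Example

We compare the result with the resilience measures on a model that can be solved exactly. Let $L\ge2$, $\mathcal X_0=\{0,\dots,2L-1\}$, $\partial=2L$, and $\mathcal U=\mathcal V=\{0,1\}$. The executed actions determine the next state:

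$$
i\mapsto\begin{cases}
i+1, & v=1,\\
2\lfloor i/2\rfloor, & (u,v)=(0,0),\\
\max(i-1,0), & (u,v)=(1,0).
\end{cases}
$$

**Exact order.** The next state is nondecreasing in $i$ and $v$ and nonincreasing in $u$. Coupling the exploration coins shows that the constant commands $(0,0)$ form a saddle point. Under them, the state is a birth–death chain.

Put $h=\epsilon/2$. The mean passage times from $i$ to $i+1$ satisfy $t_0=1/h$ and $t_i=(1+q_it_{i-1})/h$, where $q_i=1-h$ for odd $i$ and $q_i=h(1-h)$ for even $i$. Hence $t_i=\Theta(\epsilon^{-1-\lceil i/2\rceil})$, and $r=L+1$ by (9) below.

**Winning strategy.** In $\mathcal G_{L+1}$, Even commands 0, chooses level $\lceil i/2\rceil$, and names $i-1$ as the recovery state when $i\ge1$. The move to $\partial$ is then unavailable. Every move of odd priority goes from some $i$ to $i-1$. A cycle containing it must also go from $i-1$ to $i$, with a larger even priority.

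**Resilience measures.** From state 0, exactly $2L$ faults are needed to force a failure. Isolated faults can be corrected, but when $u=0$, two consecutive faults permanently increase $\lfloor i/2\rfloor$. The three criteria therefore give different answers.

| Criterion | Violation rate indicated |
|---|---|
| Faults per burst [5] | $\epsilon^{2}$ |
| Parity game (exact) | $\epsilon^{L+1}$ |
| Total number of faults [3] | $\epsilon^{2L}$ |

**Effect of the selector.** The selector that commands 1 everywhere except at state $2L-1$ is also perfectly safe at $\epsilon=0$, but its violation rate is $\Theta(\epsilon)$. Take $L=3$, the value $\epsilon=0.1$ used in [1], and regular command 0. The mean time to failure from state 0 is about 45 steps under this selector, and exactly 153,640 steps under the optimal one.

If the regular controller stops exploring, the optimal figure falls to 1,260 steps, and the order falls from $L+1$ to 2. In this model, most of the safety comes from the regular controller's exploration.

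## Appendix

### A. Proving the dichotomy

For rates $q(i,j)\ge0$, with $i\in\mathcal X_0$ and $j\in\mathcal X_0\cup\{\partial\}$, write
$$
\mathcal L_qf(i)=\sum_jq(i,j)\big(f(j)-f(i)\big).
$$

**Lemma A.1.** For $\delta>0$, there is a unique $F_q$ with $F_q(\partial)=1$ and $\mathcal L_qF_q=\delta F_q$ on $\mathcal X_0$. Moreover:

(i) If $g(\partial)\ge1$ and $\mathcal L_qg\le\delta g$ on $\mathcal X_0$, then $F_q\le g$.

(ii) If $B\ge1$ and $B^{-1}q'\le q\le Bq'$ entrywise, then $F_q\le B^{2N}F_{q'}$.

*Proof.* Add an absorbing state $\dagger$, with $q(i,\dagger)=\delta$. The probability of absorption at $\partial$ in the chain with these rates solves the equation.

At a positive maximum of $F_q-g$, we would have $\mathcal L_q(F_q-g)\le0<\delta(F_q-g)$, contrary to the hypothesis of (i). This proves (i) and uniqueness.

Call a map $f:\mathcal X_0\to\mathcal X_0\cup\{\partial,\dagger\}$ a *forest* if it has no cycle, and give it weight $\prod_iq(i,f(i))$. By [11, Ch. 6, Lemma 3.3], $F_q(i)$ is the total weight of the forests leading from $i$ to $\partial$, divided by the total weight of all forests. Replacing $q$ by $q'$ changes each weight by a factor of at most $B^N$, which proves (ii). ∎

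If $q$ is the transition matrix of a discrete-time chain, then $F_q(i)=\mathbb E_i[(1+\delta)^{-H}]$.

*Proof of Theorem IV.2(a).* We may assume $n\ge1$ and $\epsilon\le1/(4N)$, since the bound is otherwise trivial.

Fix Even's winning strategy. Let $\Gamma$ be the multigraph on $W_k$ whose edges are the rounds consistent with it, labeled by their priorities. All such rounds end in $W_k$, and every cycle of $\Gamma$ has an even largest priority.

For $1\le\ell\le k-1$, consider the paths from $i$ that use only priorities at most $2\ell-1$. Let $h_\ell(i)$ be the largest number of edges of priority $2\ell-1$ on such a path. Then $h_\ell(i)<N$, since otherwise some cycle would have largest priority $2\ell-1$. Along an edge of priority at most $2\ell-1$, the rank $h_\ell$ does not increase. Along an edge of priority exactly $2\ell-1$, it decreases by at least one.

Define
$$
g(i)=\sum_{\ell=1}^{k-1}h_\ell(i)\,\epsilon^{k-\ell}\quad(i\in W_k),
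$$
and set $g=1$ at all other states, including $\partial$. On $W_k$, we have $0\le g\le2N\epsilon\le\frac12$.

Fix $i\in W_k$ and $u\in\mathcal U$. Let $x=(i,u,\psi_k(i))$, and let $m$ be Even's level at $x$. Consider a successor $j$ of finite resistance, and put $\ell=m+\rho(x,j)$.

- If $\ell\le k-1$, then $\Gamma$ has an edge $i\to j$ of priority $2\ell$. Ranks with index above $\ell$ do not increase along it, so $g(j)-g(i)\le2N\epsilon^{k-\ell}$.
- If $\ell\ge k$, then $g(j)-g(i)\le1\le\epsilon^{k-\ell}$.

In both cases,
$$
\epsilon^{\rho(x,j)}\big(g(j)-g(i)\big)\le2N\epsilon^{k-m}. \tag{3}
$$

If $m\ge1$, put $\ell=m+\rho(x,j^*)$. The edge $i\to j^*$ of priority $2\ell-1$ gives
$$
g(j^*)-g(i)\le-\epsilon^{k-\ell}+2N\epsilon^{k-\ell+1}\le-\tfrac12\epsilon^{k-\ell},
$$
and hence
$$
\epsilon^{\rho(x,j^*)}\big(g(j^*)-g(i)\big)\le-\tfrac12\epsilon^{k-m}. \tag{4}
$$

Set $\delta=1/n$. With $\psi_k$ fixed, some regular selector maximizes $\mathbb E_i[(1+\delta)^{-H}]$ over all regular policies, for every $i$. Let $x_i$ be the resulting command triple at $i$, and let $q(i,j)=p_\epsilon(j|x_i)$. Define
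$$
q'(i,j)=\begin{cases}4N^2\epsilon^{\rho(x_i,j)}, & i\in W_k\text{ and } j\text{ is the recovery state at }x_i,\\ \epsilon^{\rho(x_i,j)}, & \text{otherwise.}\end{cases}
$$

The sum $\mathcal L_{q'}g(i)$ has at most $N$ nonzero terms. There are three cases.

- If $i\in W_k$ and $m\ge1$, then (3) and (4) give $\mathcal L_{q'}g(i)\le0$.
- If $i\in W_k$ and $m=0$, then (3) gives $\mathcal L_{q'}g(i)\le2N^2\epsilon^k$.
- If $i\notin W_k$, then $g$ is maximal at $i$, so $\mathcal L_{q'}g(i)\le0$.

Lemma A.1(i) now gives $F_{q'}\le g+2N^2n\epsilon^k$. By (1), Lemma A.1(ii) applies with $B=4N^2K$. For $i\in W_k$ and every regular policy,
$$
\mathbb P_i(H\le n)\le(1+1/n)^nF_q(i)\le e\,B^{2N}\big(2N\epsilon+2N^2n\epsilon^k\big)\le C_N(\epsilon+n\epsilon^k).\qquad∎
$$

*Proof of Theorem IV.2(b).* Set $\delta=\epsilon^{k-1}$, and let $F$, with values in $[0,1]$, solve
$$
(1+\delta)F(i)=\min_v\max_u\sum_jp_\epsilon(j|i,u,v)F(j),\qquad F(\partial)=1. \tag{5}
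$$

There are finitely many pairs of selectors. Some pair $(\phi_k,\psi)$ therefore attains all the optima in (5) along a sequence $\epsilon\to0$. The value of this pair is rational in $\epsilon$. Its optimality is expressed by finitely many inequalities between rational functions, so the pair is optimal for all small $\epsilon$. Thus $F$ is rational for small $\epsilon$. We use repeatedly that a nonzero rational function has a constant sign and an integer order as $\epsilon\downarrow0$.

Let $W=\{i\in\mathcal X_0:F(i)=O(\epsilon)\}$. We construct a strategy for Even that wins from $W$.

At $i\in W$, Even chooses $v=\psi(i)$. For any $u$, let $x=(i,u,v)$ and
$$
t_j=p_\epsilon(j|x)\big(F(j)-F(i)\big).
$$
By (5),
$$
\sum_jt_j\le\delta F(i)=O(\epsilon^k). \tag{6}
$$

If the negative parts of all the $t_j$ are $O(\epsilon^k)$, Even chooses $m=0$. Otherwise, let $j^*$ index the smallest term for small $\epsilon$. Then $t_{j^*}=-\Theta(\epsilon^{k-m})$ for an integer $m\ge1$, and she chooses this $m$ and $j^*$.

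In either case, (6) bounds every $t_j$ above by $O(\epsilon^{k-m})$. Dividing by $p_\epsilon(j|x)$ gives, for every $j$ of finite resistance,
$$
F(j)-F(i)\le O\big(\epsilon^{k-m-\rho(x,j)}\big). \tag{7}
$$
When $m\ge1$, we also have
$$
F(j^*)-F(i)=-\Theta\big(\epsilon^{k-m-\rho(x,j^*)}\big). \tag{8}
$$

The choice is legal. Indeed, $0\le F(j^*)<F(i)=O(\epsilon)$, so $j^*\in W$, and (8) forces $m+\rho(x,j^*)\le k-1$. By (7), every other move available to Odd also ends in $W$. In particular, $\partial$ is never reached.

Suppose that a cycle consistent with this strategy has largest priority $2\ell-1$. By (8), $F$ decreases along all its odd edges, and by $\Theta(\epsilon^{k-\ell})$ along at least one. Its even edges have priority at most $2\ell-2$, so by (7), each increases $F$ by at most $O(\epsilon^{k-\ell+1})$. The total change of $F$ around the cycle is then negative for small $\epsilon$, which is impossible. Hence $W\subseteq W_k$.

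For $i\notin W_k$, the rational function $F(i)$ therefore has a positive limit. Choose $c\in(0,\frac12]$ such that $F(i)\ge2c$ for all such $i$ and all small $\epsilon$. Since $\delta\le1$, we have $(1+\delta)^{1/\delta}\ge2$. Under $\phi_k$ and any emergency policy,
$$
2c\le\mathbb E_i\big[(1+\delta)^{-H}\big]\le\mathbb P_i(H\le D/\delta)+2^{-D}.
$$
Taking $D=\log_2(1/c)$ proves (b). ∎

### B. Proving the formula for the violation rate

*Proof of Theorem IV.3.* Fix selectors, let $P$ be their safe kernel, and put $G=(I-P)^{-1}$. This inverse exists by Assumption III.1. Its spectral radius is $1/(1-\Lambda_{\phi,\psi})$, and its row sums are $\mathbb E_iH$. The Markov property gives $G_{ij}\le G_{jj}$. The spectral radius of a nonnegative matrix lies between its largest diagonal entry and its largest row sum, so
$$
\frac1N\max_i\mathbb E_iH\le\frac1{1-\Lambda_{\phi,\psi}}\le\max_i\mathbb E_iH. \tag{9}
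$$

If $k\ge1$ and $i\in W_{k+1}\setminus W_k$, play $\psi_{k+1}$ against $\phi_k$. Theorem IV.2 gives $c\le C_N(\epsilon+D\epsilon^2)$ for all small $\epsilon$, a contradiction. The regions are therefore nested.

For $i\in W_k$ with $k\ge1$, apply Theorem IV.2(a) with $n=\lfloor\epsilon^{-k}/(4C_N)\rfloor$. For small $\epsilon$, under $\psi_k$ and any regular policy,
$$
\mathbb E_iH\ge\epsilon^{-k}/(8C_N). \tag{10}
$$

The regular controller can command its own actions along shortest paths to $\partial$. Each step of such a path then has resistance at most one, whatever the emergency command. This gives $\mathbb E_iH\le N(K/\epsilon)^N$, so (10) implies $W_{N+1}=\emptyset$.

By (9) and (10), $\gamma(\epsilon)=O(\epsilon^r)$, the case $r=0$ being trivial. Since $W_{r+1}=\emptyset$, the selector $\phi_{r+1}$ causes a violation within $D\epsilon^{-r}$ steps, with probability at least $c$, from every state. Hence $\mathbb E_iH\le D\epsilon^{-r}/c$ for every emergency policy, and (9) gives $\gamma(\epsilon)=\Omega(\epsilon^r)$.

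It remains to prove (2), which is trivial if $k(i)=0$. Let $k(i)=k\ge1$. The values of $\psi_k$ outside $W_k$ are arbitrary, so we may take them to agree with $\psi^\circ$. The two selectors then differ only on $W_{k+1}$. Under $\psi^\circ$, the probability of failing by time $n$ without entering $W_{k+1}$ is thus at most $C_N(\epsilon+n\epsilon^k)$. Conditioning at the first entrance to $W_{k+1}$ and using downward induction on $k$ gives
$$
\mathbb P_i(H\le n)\le(r-k+1)\,C_N(\epsilon+n\epsilon^k).
$$
This proves (2). Repeating the derivation of (10) with (2) shows that $\psi^\circ$ attains the order $r$. ∎

### C. Proving the converse

*Proof of Theorem IV.5.* Delete the vertices that are unreachable from $y_0$. For a vertex $y$ of priority $a$, put
$$
\alpha(y)=k-\lceil a/2\rceil,\qquad\beta(y)=k-1-\lfloor a/2\rfloor.
$$
Both quantities are nonincreasing in $a$, with $1\le\alpha\le k$ and $0\le\beta\le k-1$. We have $\alpha=\beta+1$ for even $a$ and $\alpha=\beta$ for odd $a$. Also, $\beta=0$ only for the top priority $2k-2$. Constants in this proof may depend on $k$ and $|Y|$, but not on $\epsilon$.

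*Construction.* A *test of length* $b\ge1$ for a controller is a chain of $b$ states. It *fires* if that controller executes 1 at all of them, and it is *passed* at the first 0. Under any commands, it fires with probability at least $(\epsilon/2)^b$, with equality when 0 is commanded throughout. A test of length 0 is a single state that fires with probability $\frac12$.

A *visit* to $y$ has three stages.

1. An emergency test of length $\alpha(y)$ is run. If it fires, the system moves to $\partial$.
2. A regular test of length $\beta(y)$ is run. If it fires, the system moves to the *shelter*.
3. The owner of $y$ executes $2k-1$ actions, and their majority selects the outgoing edge. The emergency controller votes for Even and the regular controller for Odd.

The shelter is an emergency test of length $k-1$, repeated until it fires. A visit to $y_0$ then begins.

Counting votes takes $O(k^2)$ states per vertex. Commanding $v=0$ everywhere is perfectly safe at $\epsilon=0$. For $\epsilon>0$, every safe state leads to both $\partial$ and the shelter. The shelter leads to every safe state, and its first state has a loop. This verifies the stated properties of the model.

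Under any commands, each visit has bounded length and fires a test with probability $\Omega(\epsilon^{k-1})$. The time to reach the shelter or $\partial$ thus has mean $O(\epsilon^{1-k})$ from any state. A stay in the shelter also has mean $O(\epsilon^{1-k})$, and mean $\Theta(\epsilon^{1-k})$ if 0 is commanded.

Call the controller of the player who wins from $y_0$ the *winner*. Let it command 0 in its tests and always vote for the edge given by a memoryless winning strategy. Its vote goes wrong with probability $O(\epsilon^k)$, which is $O(\epsilon^{\alpha(y)})$. The other controller is arbitrary.

A *run* starts with a visit to $y_0$ and ends when a test fires or the winner's vote goes wrong. It is almost surely finite. Its vertices $y_0,\dots,y_\tau$ form a path consistent with the winning strategy. By erasing loops, we split this list into simple cycles and at most $|Y|$ other entries. On each cycle, a vertex of largest priority minimizes both $\alpha$ and $\beta$, and its priority has the winner's parity. Put
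$$
S_\alpha=\sum_{t\le\tau}\epsilon^{\alpha(y_t)},\qquad S_\beta=\sum_{t\le\tau}\epsilon^{\beta(y_t)}.
$$

*Even wins.* On each cycle, $\sum\epsilon^{\alpha}\le|Y|\epsilon\sum\epsilon^{\beta}$. Since $\alpha\ge1$,
$$
S_\alpha\le|Y|\epsilon(1+S_\beta).
$$
Given the past, a visit to $y$ ends the run in the shelter with probability $\Omega(\epsilon^{\beta(y)})$. A run ends only once, so $\mathbb ES_\beta=O(1)$, and hence $\mathbb ES_\alpha=O(\epsilon)$.

A visit to $y$ ends the run in any other way with probability $O(\epsilon^{\alpha(y)})$. Each run therefore ends in the shelter with probability $1-O(\epsilon)$. The expected number of stays in the shelter before failure is $\Omega(1/\epsilon)$, and each has conditional mean $\Theta(\epsilon^{1-k})$. Thus $\mathbb E_{y_0}H=\Omega(\epsilon^{-k})$ against every regular selector, and (9) gives $r\ge k$.

*Odd wins.* A vertex with $\beta=0$ has the top priority, which is even. It lies on no cycle of the run and is visited at most once. Let $\widetilde{\mathbb P}$ be the law of a run in which tests of length 0 never fire. Then
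$$
\mathbb P(\text{run ends at }\partial)\ge2^{-|Y|}\,\theta,\qquad\text{where }\theta=\widetilde{\mathbb P}(\text{run ends at }\partial).
$$

Let $S'_\beta$ be the part of $S_\beta$ that comes from vertices with $\beta\ge1$. On each cycle, $\sum\epsilon^\beta\le|Y|\sum\epsilon^\alpha$, so
$$
S'_\beta\le|Y|(\epsilon+S_\alpha).
$$
A visit to $y$ ends at $\partial$ with conditional probability at least $2^{-k}\epsilon^{\alpha(y)}$. Hence $\widetilde{\mathbb E}S_\alpha\le2^k\theta$. Adding the probabilities of the three ways in which a run can end gives
$$
1\le\theta+\widetilde{\mathbb E}S'_\beta+O\big(\widetilde{\mathbb E}S_\alpha\big)\le O(\theta)+|Y|\epsilon.
$$

For small $\epsilon$, each run therefore ends at $\partial$ with probability bounded away from zero. A new run starts after every stay in the shelter, so the expected number of stays is $O(1)$. Thus $\max_i\mathbb E_iH=O(\epsilon^{1-k})$ for every emergency selector, and (9) gives $r\le k-1$. ∎

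### D. Proving the learning guarantee

*Proof of Theorem IV.6.* (a) The case $r=0$ is trivial, so let $r\ge1$.

For each triple, draw in advance an independent sequence of successors from $p$, to be used at its successive executions. Let $E$ be the event that, for every triple, the first $s$ draws include all possible successors. Then
$$
\mathbb P(E^c)\le N(N+1)|\mathcal U||\mathcal V|(1-p_{\min})^s\le\eta.
$$

Call an episode *sound* if, at its start, every known triple has shown all its possible successors. This property is determined by the past. On $E$, all episodes are sound.

In a sound episode, the algorithm uses the exact support of the kernel $\widehat p$ that equals $p$ on known triples and leads to the new absorbing state on all others. This model has $N+1$ safe states and satisfies (1). The processes under $p$ and $\widehat p$ can be coupled until the first execution of a triple that was unknown at the start of the episode. After that, the second process never fails.

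We claim that $W_r\subseteq\widehat W_r$. If $i\in W_r\setminus\widehat W_r$, Theorem IV.2(b) gives a regular selector that makes $\psi_r$ fail from $i$ under $\widehat p$ within $D\epsilon^{1-r}$ steps, with probability at least $c$. By the coupling, the same holds under $p$. As $\epsilon\to0$, this contradicts Theorem IV.2(a). The regions do not depend on $\epsilon$, so the claim follows. In a sound episode, the algorithm therefore selects some $k\ge r$.

Put $n_0=\lfloor\epsilon^{-r}/(4C_{N+1})\rfloor$. Call an episode *useful* if it executes a triple that was unknown at its start, or if it lasts more than $n_0$ steps. By the coupling and Theorem IV.2(a), the conditional probability that a sound episode is not useful is at most
$$
C_{N+1}(\epsilon+n_0\epsilon^k)\le\tfrac12.
$$

At most $sN|\mathcal U||\mathcal V|$ episodes are useful for the first reason. Among the episodes that start in the first $n$ steps, at most $1+n/(n_0+1)$ are useful for the second. The expected number of sound episodes that start in the first $n$ steps is therefore at most
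$$
2\big(sN|\mathcal U||\mathcal V|+1+4C_{N+1}n\epsilon^r\big).
$$
Each episode contains at most one violation, which proves (a).

(b) Use $\phi_{r+1}$, and divide time into blocks of $\lfloor D\epsilon^{-r}\rfloor$ steps. Since $W_{r+1}=\emptyset$, Theorem IV.2(b) applies at the start of every block, whatever the state and the past. Each block contains a violation with conditional probability at least $c$. Summing over the complete blocks proves (b). ∎
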